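# A Square-Root Law for Distributed Resource Allocation with Drifting Demand over Unknown Dynamic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately $n$ nodes can follow a randomly moving demand when their communication graph changes in a way they cannot foresee. We assume smooth strongly convex costs, independent autoregressive loads, and one exchange of messages per step. The graphs are undirected, connected over blocks of $B$ steps, and have weights bounded below. For random-walk loads with increments of variance $\sigma^2$, the least worst-case mean-square error per node of an algorithm that balances supply and demand is of order $\sigma^2B\sqrt n$. If the graphs were known in advance, it would be $O(\sigma^2B\ln n)$. A Lagrangian method with a consensus correction attains the upper bound. The lower bound holds for every algorithm, with no limit on memory, computation or message length. It also survives large violations of the balance constraint: for fixed $\sigma$ and $B$, a root-mean-square imbalance of $n^{1-\epsilon}$ still forces an error of order at least $\min\{\sqrt n,\,n^\epsilon/\ln n\}$. If the graphs may react to the loads and the increments are $\pm\sigma$, the optimal error under exact balance rises to order $\sigma^2Bn$.

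## I. Introduction

Consider a network of $n$ nodes that faces, at every step $k=1,2,\dots$, the allocation problem

$$
\mathsf P(k):\qquad \underset{x_1,\dots,x_n}{\text{minimize}}\ \sum_{i=1}^n f_i(x_i)\qquad\text{subject to}\quad \sum_{i=1}^n\big(x_i-\ell_i(k)\big)=0 .
$$

Here $f_i$ is the cost of node $i$, and $\ell_i(k)$ is a load that only node $i$ observes. In economic dispatch, $x_i$ is the output of a generator. The loads fluctuate around forecasts $b_i$ according to

$$
\ell_i(k)=b_i+d_i(k),\qquad d_i(k)=\gamma\, d_i(k-1)+\eta_i(k),\qquad d_i(0)=0, \tag{1}
$$

where $\gamma\in[0,1]$ and the innovations $\eta_i(k)$ are independent. For $\gamma=1$ the loads are random walks. At each step a node talks once to its current neighbors and then commits to an allocation $x_i(k)$.

Doan and Beck [1] raised the question of how uncertain demand and a changing network together limit such a system. Their analysis concerns $\gamma=0$, with unknown $b_i$ and the goal of meeting the mean load. There the error vanishes with time. When the loads really move and must be met as they move, some error persists. We determine its size.

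Let $\mathbf x^*(k)$ solve $\mathsf P(k)$, and let $Z(k)=\sum_i(x_i(k)-\ell_i(k))$. We measure an algorithm by its *error* $R$ and its *imbalance* $I$, where

$$
R^2=\sup\ \frac1n\,\mathbb E\|\mathbf x(k)-\mathbf x^*(k)\|^2,\qquad I^2=\sup\ \mathbb E\,Z(k)^2 . \tag{2}
$$

Both suprema run over all steps and over all deterministic graph sequences that satisfy the connectivity and weight assumptions of [1], recalled in Section II.

### A. Related work

For a fixed demand, methods that preserve the total allocation are given in [2] for fixed graphs and in [3] for changing graphs. Time-varying loads are treated in [4], [5]. With identical quadratic costs, $\mathsf P(k)$ becomes the dynamic average consensus problem [6]. These works analyze particular algorithms.

The lower bounds that we know are of two kinds. The first kind restricts the algorithm. Local, linear, spatially invariant feedback on a ring has a variance of order $n$ per node under persistent noise [7]; see [8] for controllers with internal states. Averaging takes order $n^2$ steps for smooth updates that store one number [9]. The same holds for matching-based load balancing on changing graphs [10], [11]. The second kind, as in [12], rests on the time that information needs to cross the network. That obstacle is also present when the graphs are known. By Proposition 1(a) below, it accounts for at most a factor of order $\ln n$ in our problem.

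The closest earlier argument is that of Dinitz, Fineman, Gilbert and Newport [10], whose adversary reorders a line to undo the progress of load transfers. Our hard networks use a random version of this idea. In [10], load moves only across current links and is conserved exactly. We assume neither property: a node may output any number, and balance is required only approximately.

Three other ideas come from earlier work. Hiding events from distant nodes to obstruct coordinated action is standard in distributed computing [13], [14]. We pass from approximately additive set functions to measures by the theorem of Kalton and Roberts [15]. Our upper bound combines an inequality from [16] with Nash's method for heat kernel estimates [17].

### B. Contribution of this work

For random-walk loads and exact balance, and under Assumptions 1–4 below, the optimal mean-square error per node is as follows. The constants depend on the condition number of the costs and on the lower bound on the weights.

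| The graph sequence is | Optimal error |
|---|---|
| known in advance | $O(\sigma^2B\ln n)$ |
| unknown, but independent of the loads | $\Theta(\sigma^2B\sqrt n)$ |
| chosen in reaction to the loads (innovations $\pm\sigma$) | $\Theta(\sigma^2Bn)$ |

In more detail, our contributions are these.

- We prove a tradeoff between $R$ and $I$ for all distributed algorithms (Theorem 2). For $\gamma=B=\sigma=1$ and large $n$, it reads $R^2\ge c\min\{\sqrt n,\ n/(I\ln n)\}$ whenever $I\le cn/\ln n$. An imbalance of order $n$ permits $R=O(1)$. So not knowing the network has a polynomial price at every tolerance $n^{1-\epsilon}$, and this range of exponents cannot be enlarged.
- We give an exactly balanced method that matches the lower bound (Theorem 1). If the loads forget their past faster than news can cross the network, the method averages a single number per node. Unlimited communication then improves on plain averaging by at most a constant factor.
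- We show that on networks that react to the loads, the order of the error cannot be improved by sharing recent fluctuations at all (Theorem 3).

We do not determine the whole tradeoff curve. For $I$ between $\sqrt n/\ln n$ and $n/\ln n$, we have no algorithm that matches Theorem 2.

Section II presents the method and Section III the lower bounds. Section IV gives consequences for dispatch, and Section V lists open questions. The proofs of the theorems and of Proposition 1 are in the Appendix.

**Notation.** Vectors are in boldface, $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_F$ is the Frobenius norm. The letters $c,C$ denote positive absolute constants that may change from line to line. A *block* is a set of steps $\{qB+1,\dots,(q+1)B\}$. We define

$$
T=\min\Big\{n,\ \frac1{B(1-\gamma)}\Big\},
$$

so that $T=n$ when $\gamma=1$. Measured in blocks, $T$ is the shorter of the time to flood the network and the memory of the loads. We assume $T\ge1$.

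**Remark 1.** We omit local capacity limits from $\mathsf P(k)$, because a random walk eventually exceeds any capacity. Section IV-B discusses the margins that such limits require. The lower bounds use the costs only through the fact that $\mathbf x^*(k)$ is a square-integrable function of the total load.

## II. A Distributed Lagrangian Tracking Method

### A. Main Algorithm

We make the following assumptions on the costs and the loads.

**Assumption 1.** Each $f_i:\mathbb R\to\mathbb R$ is $\mu$-strongly convex and has an $L$-Lipschitz derivative.

**Assumption 2.** The $\eta_i(k)$ are independent and identically distributed, with mean zero and variance $\sigma^2>0$.

The costs and forecasts do not change, and we suppose that they have been circulated before step 1. The method splits each load into an old part and a recent part. The old part has had time to reach every node, and it is dispatched through a common Lagrange multiplier. The recent part is spread by consensus, which preserves its sum.

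Set $H=nB$ if $T=n$, and $H=\infty$ otherwise. Let $\kappa(k)=H\max\{0,\lfloor k/H\rfloor-1\}$, with $\kappa(k)=0$ when $H=\infty$.

**Algorithm 1.**

1. *Initialize:* each node $i$ sets $u_i=v_i=0$.
2. *Iteration:* at step $k\ge1$, node $i$ recovers $\eta_i(k)$ from (1) and performs

$$
u_i\leftarrow\gamma\sum_j a_{ij}(k)u_j,\qquad v_i\leftarrow\sum_j a_{ij}(k)\big(\gamma v_j+\eta_j(k)\big). \tag{3}
$$

If $H$ divides $k$, it then sets $u_i\leftarrow v_i$ and $v_i\leftarrow0$, and starts flooding $d_i(k)$. Next it finds the multiplier $\lambda(k)$ for which the values $\hat x_j(k)=\arg\min_x\{f_j(x)+\lambda(k)x\}$ satisfy

$$
\sum_j\hat x_j(k)=\sum_j\Big(b_j+\gamma^{k-\kappa(k)}d_j(\kappa(k))\Big). \tag{4}
$$

It outputs $x_i(k)=\hat x_i(k)+z_i(k)$, where $z_i(k)=u_i+v_i$.

The graphs $\mathcal G(k)$ are undirected. They and the weight matrices $\mathbf A(k)=[a_{ij}(k)]$ satisfy the following conditions.

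**Assumption 3.** The union of the graphs over each block is connected.

**Assumption 4.** For a fixed $\beta\in(0,1/4]$, each $\mathbf A(k)$ is doubly stochastic. Its entries are at least $\beta$ on the diagonal and on the edges of $\mathcal G(k)$, and zero elsewhere.

We call a deterministic sequence satisfying Assumptions 3 and 4 a *network*. A flooded value reaches a new node in every block until all nodes have it. Hence every node can evaluate (4).

When $T=n$, messages contain $O(n)$ numbers. When $T<n$, nothing is flooded, $\lambda(k)$ is constant and $u_i=0$, so each message is a single number.

### B. Performance Analysis

**Theorem 1.** *Let Assumptions 1–4 hold. Algorithm 1 has $Z(k)=0$ at every step, and*

$$
\frac\mu2\|\mathbf x(k)-\mathbf x^*(k)\|^2\le\sum_i\big(f_i(x_i(k))-f_i(x_i^*(k))\big)\le\frac L2\|\mathbf z(k)\|^2. \tag{5}
$$

*Moreover, $\mathbb E z_i(k)^2\le C\sigma^2B\sqrt{T/\beta}$ for all $i$ and $k$. In particular,*

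$$
I=0,\qquad R^2\le C\,\frac L\mu\,\sigma^2B\sqrt{T/\beta}.
$$

Three variants of the method serve as benchmarks.

**Proposition 1.** *Let Assumptions 1–4 hold.*

*(a) If the nodes are told the network in advance, some algorithm has $Z(k)=0$ and $R^2\le C(L/\mu)\sigma^2B\ln(2T)$.*

*(b) The outputs $x_i(k)=\hat x_i(k)$ give $I^2\le2\sigma^2nBT$ and $R^2\le2(L/\mu)\sigma^2BT/n$.*

*(c) If $\mathbf A(k)$ is replaced by the identity in (3), then $Z(k)=0$ and the mean-square error per node is at most $2(L/\mu)\sigma^2BT$. This remains true when the graphs depend on the loads.*

## III. Lower Bounds for All Distributed Methods

### A. The Class of Algorithms

At step $k$, node $i$ first observes $\ell_i(k)$. It then broadcasts a message, before learning who its neighbors at this step are. It receives its neighbors' messages, along with their identities and the weights $a_{ij}(k)$. Finally it outputs $x_i(k)$.

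Messages, memory and computation are unlimited. The nodes have identifiers and may share random bits, which are independent of the loads. They know $n,B,\beta,\gamma$, the law of the innovations, and every $f_j$ and $b_j$.

We may assume that each node broadcasts everything it has seen, which we call its *view*. An algorithm is then any measurable rule that maps a view and the random bits to an output.

### B. Networks Independent of the Loads

Our main result is the following.

**Theorem 2.** *There are absolute constants $c,T_0>0$ with the following property. Let Assumptions 1–4 hold and let $T\ge T_0$. Every algorithm with $I\le c\,\sigma\sqrt{nBT}/\ln T$ satisfies*

$$
R^2\ \ge\ c\,\sigma^2B\,\min\Big\{\sqrt T,\ \frac{\sigma\sqrt{nBT}}{I\,\ln T}\Big\}. \tag{6}
$$

*The second term is read as $\infty$ when $I=0$.*

The proof uses only graphs of maximum degree three. For $B=1$, they are connected at every step. The proof works at any single step $k\ge nB$ that is a multiple of $B$, so (6) is not a start-up effect. Theorems 1 and 2 together give the square-root law.

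**Corollary 1.** *Let Assumptions 1–4 hold, with $L/\mu$ and $\beta$ fixed, and let $T$ exceed an absolute constant. The least $R^2$ among algorithms with $I=0$ is $\Theta(\sigma^2B\sqrt T)$. The same holds among algorithms with $I\le\sigma\sqrt{nB}/\ln T$.*

We outline the proof. Nodes stand in a line, and neighbors trade places at random. Suppose that resource could move only by transfers between neighbors. Then it would perform a random walk along the line, whatever the algorithm did. A fluctuation that is $s$ blocks old would be shared by about $\sqrt s$ nodes, and summing $s^{-1/2}$ over $s\le T$ gives $\sqrt T$.

The main work is to show that an arbitrary algorithm obeys a similar restriction. The network can remove any set of nodes from the line and keep them far from the others until the output is due. The total output of such a group depends only on what its members saw. Since the groups must nearly balance, this total is an approximately additive function of the set. The Kalton–Roberts theorem turns it into a measure, which plays the role of the resource held by each node.

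This measure is conserved only up to errors of the size of the imbalance. Adding those errors step by step would lose too much. We instead remove nodes at staggered times and compare dyadic scales, which costs only the logarithm in (6).

### C. Networks That React to the Loads

In a *reactive network*, $(\mathcal G(k),\mathbf A(k))$ is a possibly randomized function of the loads up to step $k$, and Assumptions 3 and 4 always hold. The network sees neither future loads nor the algorithm's random bits.

**Theorem 3.** *There are absolute constants $c,T_0>0$ with the following property. Let Assumptions 1–4 hold, let $T\ge T_0$, and let the innovations be $\pm\sigma$ with equal probability. Suppose that an algorithm satisfies $|Z(k)|\le c\,\sigma n\sqrt B/\ln T$ almost surely, at every step and on every network. Then for each multiple $k\ge nB$ of $B$, there is a reactive network on which*

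$$
\frac1n\,\mathbb E\|\mathbf x(k)-\mathbf x^*(k)\|^2\ge c\,\sigma^2BT .
$$

By Proposition 1(c), this order is attained when each node absorbs its own recent fluctuations. For $T<n$, that rule sends no messages during operation.

## IV. Case Studies

We draw two analytical consequences for economic dispatch.

### A. Dispatch with a penalty on imbalance

Take $f_i(x)=x^2$ and $\gamma=B=\sigma=1$. Drop the balance constraint, and score an algorithm by

$$
\mathcal J=\sup\ \mathbb E\big[\|\mathbf x(k)-\mathbf x^*(k)\|^2+Z(k)^2\big],
$$

with the supremum as in (2). This is an unconstrained decentralized problem with a quadratic objective. On every known network, Proposition 1(a) gives $\mathcal J=O(n\ln n)$.

On unknown networks we have $\mathcal J\ge\max\{nR^2,I^2\}$. For large $n$, either $I\ge(n^2/\ln n)^{1/3}$ or Theorem 2 applies with a smaller $I$. In both cases

$$
\mathcal J\ge c\,n^{4/3}/(\ln n)^{2/3}.
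$$

The polynomial gap is therefore not an artifact of a hard constraint.

### B. Generator margins

Suppose that $|\eta_i(k)|\le\bar\eta$. In Algorithm 1, $z_i(k)$ is a linear combination of innovations whose squared coefficients sum to at most $CB\sqrt{T/\beta}$. Apply Hoeffding's inequality and a union bound. At any given step, with probability at least $1-\epsilon$, every generator is within

$$
C\,\bar\eta\,(T/\beta)^{1/4}\sqrt{B\ln(2n/\epsilon)}
$$

of its schedule $\hat x_i(k)$. Capacity limits that leave this margin around the schedule are then respected.

For random-walk loads, the margin grows like $n^{1/4}$ up to the logarithm. By Corollary 1, no balanced algorithm can guarantee a root-mean-square deviation from the optimal dispatch of smaller order than $\sigma\sqrt B\,n^{1/4}$.

## V. Concluding Remarks

For fixed data and unlimited messages, a changing network is no worse than a fixed path, since flooding takes at most $n$ blocks on either. For a demand that keeps moving, our results show that this equivalence fails by a polynomial factor.

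Three questions remain open here. The first is whether (6) is tight for intermediate imbalances, and whether its logarithm is needed. The second is whether the error in Theorem 1 can be attained with short messages when $T=n$. The third is the sharp dependence on $\beta$, which matters for graphs of large degree.

## Appendix

### A. Preliminaries and Notations

We use two published results. For a function $\nu$ on a set, we write $\nu(S)=\sum_{e\in S}\nu(e)$.

**Lemma 1** ([16]). *Let $\mathbf A_1,\dots,\mathbf A_B$ satisfy Assumption 4 for graphs whose union is connected. If $\mathbf w\in\mathbb R^n$ has ordered entries $w_{(1)}\ge\dots\ge w_{(n)}$, then*

$$
\|\mathbf w\|^2-\|\mathbf A_B\cdots\mathbf A_1\mathbf w\|^2\ge\frac\beta2\sum_{i<n}\big(w_{(i)}-w_{(i+1)}\big)^2 .
$$

**Lemma 2** ([15]). *Let $\Omega$ be a finite set, and let $F:2^\Omega\to\mathbb R$ satisfy $F(\emptyset)=0$. Suppose that $|F(S\cup S')-F(S)-F(S')|\le\epsilon$ for all disjoint $S,S'$. Then there is $\nu:\Omega\to\mathbb R$ with $|F(S)-\nu(S)|\le45\epsilon$ for all $S\subseteq\Omega$.*

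### B. Proofs of Results in Section II

Let $\Phi(k,\tau)=\mathbf A(k)\cdots\mathbf A(\tau)$.

**Lemma 3.** *If $\{\tau,\dots,k\}$ contains $q$ blocks, then each row of $\Phi(k,\tau)$ has squared norm at most $\max\{2/n,\ (1+\beta q/8)^{-1/2}\}$.*

*Proof.* A row is obtained by applying the transposed matrices, in reverse order, to a coordinate vector. The transposes satisfy Assumption 4. They preserve probability vectors and do not increase norms.

Let $\mathbf w$ be a probability vector with $\alpha=\|\mathbf w\|^2\ge2/n$, and put $j=\lceil2/\alpha\rceil\le n$. Then $w_{(1)}\ge\alpha$ and $w_{(j)}\le1/j\le\alpha/2$. By Cauchy–Schwarz, the sum in Lemma 1 is at least $(\alpha/2)^2/(j-1)\ge\alpha^3/8$. So one block lowers $\alpha$ by at least $\beta\alpha^3/16$, and hence raises $\alpha^{-2}$ by at least $\beta/8$. Initially $\alpha=1$. ∎

*Proof of Theorem 1.* Unrolling (3) gives

$$
\mathbf z(k)=\sum_{\tau=\kappa(k)+1}^k\gamma^{k-\tau}\,\Phi(k,\tau)\,\boldsymbol\eta(\tau).
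$$

The columns of $\Phi$ sum to one, so (1) and (4) yield $Z(k)=0$.

We drop the argument $k$. Since $f_i'(\hat x_i)=-\lambda$ for all $i$, smoothness and convexity give

$$
\sum_if_i(x_i)\le\sum_if_i(\hat x_i)-\lambda\sum_iz_i+\frac L2\|\mathbf z\|^2,\qquad \sum_if_i(x_i^*)\ge\sum_if_i(\hat x_i)-\lambda\sum_iz_i .
$$

This proves the right inequality in (5). The left one follows from strong convexity, because $\mathbf x$ is feasible.

Group the steps $\tau$ by $q=\lfloor(k-\tau)/B\rfloor$. Then $\{\tau,\dots,k\}$ contains at least $q-1$ blocks, and Lemma 3 gives

$$
\mathbb Ez_i^2\le C\sigma^2B\sum_{0\le q<2H/B}\gamma^{2qB}\Big(\frac1n+\frac1{\sqrt{\beta(q+1)}}\Big).
$$

If $T=n$, the sum has $2n$ terms. If $T<n$, then $\gamma^{qB}\le e^{-q/T}$. In both cases the sum is at most $C\sqrt{T/\beta}$. ∎

*Proof of Proposition 1.* Inequality (5) holds for any correction $\mathbf z$ that restores balance.

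(a) For each $j$ and each $\tau>\kappa(k)$, split $\gamma^{k-\tau}\eta_j(\tau)$ equally among the nodes that $\eta_j(\tau)$ has reached by step $k$. These nodes know their number, because they know the network. The number is at least $\min\{n,\max\{1,q\}\}$, with $q$ as above. Summing as before gives $\mathbb E\|\mathbf z\|^2\le Cn\sigma^2B\ln(2T)$.

(b) We have $\sum_{\tau>\kappa(k)}\gamma^{2(k-\tau)}\le2BT$, which gives the bound on $I$. Let $\lambda^*$ be the optimal multiplier of $\mathsf P(k)$. The differences $\hat x_i-x_i^*$ have a common sign and sum to $Z$. Their sizes lie between $|\lambda-\lambda^*|/L$ and $|\lambda-\lambda^*|/\mu$. Hence $\|\hat{\mathbf x}-\mathbf x^*\|^2\le(L/\mu)Z^2/n$.

(c) Here $z_i=\sum_{\tau>\kappa(k)}\gamma^{k-\tau}\eta_i(\tau)$ does not depend on the graphs, and $\mathbb Ez_i^2\le2\sigma^2BT$. ∎

### C. Proofs of Results in Section III

Put $N=\lfloor n/32\rfloor$ and $t=\lfloor T/32\rfloor\le N$. Both are large when $T_0$ is large. Fix a multiple $k\ge nB$ of $B$, and let $k_s=k-(t-s)B$ for $0\le s\le t$. All outputs and loads below are those of step $k=k_t$.

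#### 1) A family of networks

*Gates and wires.* A *gate* is a point $g=(g_1,g_2)\in\mathbb Z^2$. It has *layer* $s(g)=g_1+g_2$ and *position* $p(g)=g_1-g_2$. A right *wire* leads from $g$ to $g+(1,0)$, and a left wire leads to $g+(0,1)$. A gate will represent a meeting of two neighbors in the line.

The *sources* are the gates with $1\le s(g)\le t$ and $0\le p(g)<2N$. There are $N$ in each of these layers. A gate is *live* if it is coordinatewise at least some source. Layer $s\ge1$ has $N+s-1$ consecutive live gates.

A wire is live if its tail is live. It is an *entry wire* if its head is live and its tail is not. There are $U=2N+2(t-1)$ entry wires into layers $1,\dots,t$.

*Nodes.* Each of these $U$ entry wires gets a *unit* of two nodes, a *carrier* and a *passenger*. The remaining nodes form a path, the *backbone*. We divide it into four segments of at least $U+2t$ nodes each: the *depot* and *wards* 1, 2, 3. This is possible because $2U+4(U+2t)\le32N\le n$. In each segment, each unit has its own node, its *hook*, at distance at least $t$ from both ends of the segment.

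*Experiments.* An *experiment* consists of three choices.

- A routing $\omega$. At each live gate it selects one of the two bijections from incoming to outgoing wires.
- A set $D\subset\mathbb Z^2$ that is closed downward in the coordinatewise order and whose layers are bounded above. We call $D$ a *down-set*. We write $\partial D$ for the finite set of live wires from $D$ to its complement.
- A color in $\{1,2,3\}$ for each wire of $\partial D$ and for each entry wire whose head is outside $D$.

Each unit starts on its entry wire and follows $\omega$ through the gates of $D$. It *stops* on the first wire whose head is outside $D$. The *members* of ward $j$ are the nodes of that segment and of the units that stop on a wire of color $j$. Layers above $t$ serve only to determine membership, and some wires there carry no unit.

At step $k_s$, for $1\le s\le t$, the graph contains the backbone, every carrier–passenger edge, and the following edges.

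1. A carrier is joined to its depot hook if its entry wire ends in a layer $\ge s$.
2. Two carriers are joined if they pass through the same gate of $D$ in layer $s-1$ or $s$.
3. A carrier is joined to its hook in ward $j$ if it stops on a wire of color $j$ that ends in a layer $\le s$.

At all other multiples of $B$, the graph consists of the backbone, the carrier–passenger edges, and an edge from each carrier to its depot hook. At the remaining steps it has no edges. Every edge has weight $1/4$, and the diagonal entries complete the rows to one.

*Loads.* Fix a background array $\eta^0$ of innovations, indexed by nodes and steps. A *pattern* $\xi$ assigns a vector $\xi(e)\in\mathbb R^B$ to each wire $e$ that ends at a source. Suppose that a unit enters a source $g\in D$ of layer $s$ along $e$. Then its passenger has the innovations $\xi(e)$ during steps $k_{s-1}+1,\dots,k_s$. All other innovations are given by $\eta^0$.

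**Lemma 4.** *Every experiment defines a network of maximum degree three. For fixed $\omega$ and $\eta^0$, the following hold at step $k$.*

*(a) The views of the depot nodes do not depend on $D$, the colors or the pattern.*

*(b) The members of ward $j$ and their views depend on $D$ and the colors only through the set of wires of color $j$. If this set has no live wire, they do not depend on the pattern.*

*Proof.* At step $k_s$, a carrier is joined to its passenger. It is joined to at most one of its depot hook and its partner from layer $s-1$. It is also joined to at most one of its partner from layer $s$ and a ward hook. A backbone node meets at most one carrier. So degrees are at most three, and Assumption 4 holds.

We check that the graph at step $k_s$ is connected. A carrier that is not at a gate of $D$ in layer $s$ is joined to a hook. Now take a live gate $g\in D$ in layer $s$, and consider the carrier that arrives from $g-(1,0)$. If it arrives on an entry wire, it is joined to the depot. Otherwise it is joined to its previous partner. That partner either has stopped, and is joined to a hook, or is at the gate $g+(-1,1)\in D$. Repeating this argument reaches the backbone, since each layer has finitely many live gates.

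Only $t$ exchanges take place in steps $k_0+1,\dots,k$. So nothing that happens at a hook in these steps affects another segment through the backbone. Also, the message of a carrier at step $k_s$ is determined by its view at $k_{s-1}$ and its own background innovations. It does not reveal the pattern on its current wire, whether it stops there, or the color. Hence the depot receives the same messages in all experiments, which proves (a).

Next, consider the four nodes at a live gate $g$ of layer $s\le t$. Their views at step $k_s$ are the same for all $D\ni g$ and all colorings. This follows by induction on $s$. At that step they hear only from each other, from depot hooks, and from carriers that were at the two predecessors of $g$, which lie in $D$.

Finally, a unit that stops hears at most once more from its last partner or its depot hook. Its only other outside contact is its ward hook. Thus everything that enters ward $j$ is determined by the wires of color $j$, together with $\omega$, $\eta^0$ and the pattern. A unit that stops on its entry wire never sees the pattern. This proves (b). ∎

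#### 2) A limit on transport

Let $\mathcal H_s=\{g:s(g)\le s\}$. An experiment with $D=\mathcal H_t$ is *complete*. Its network depends only on $\omega$. From now on the choices in $\omega$ are independent and uniform.

Let $y_i$ be any quantity attached to the nodes. For a live gate $g$ of layer $t$, let $\langle y\rangle(g)$ be the expectation over $\omega$ of the sum of $y_i$ over the four nodes at $g$ in the complete experiment. For $|\theta|\le1$, define

$$
\mathcal F_\theta[y]=\sum_{g\text{ live},\ s(g)=t}e^{\mathrm i\theta p(g)}\langle y\rangle(g),\qquad \phi(g)=e^{\mathrm i\theta p(g)}(\cos\theta)^{t-s(g)} .
$$

**Lemma 5.** *Fix a deterministic algorithm, a background and two patterns. In each experiment, let $y_i$ be the difference between the values of $x_i-\ell_i$ under the two patterns. Suppose that $|\sum_iy_i|\le J$ in every experiment. If $m\le t$ is a power of two and $|\theta|\le1/m$, then*

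$$
|\mathcal F_\theta[y]|\le C_0\,J\,t\,\frac{\ln(2m)}m
$$

*for an absolute constant $C_0$.*

*Proof.* **Step 1: a measure on each boundary.** Let $F_j(S)$ be the expected sum of $y_i$ over the members of ward $j$ when $S$ is the set of wires of color $j$. By Lemma 4 this is well defined. It vanishes when $S$ has no live wire, and $y_i=0$ in the depot. So every coloring $(S_1,S_2,S_3)$ satisfies

$$
|F_1(S_1)+F_2(S_2)+F_3(S_3)|\le J. \tag{7}
$$

Let $S,S'\subseteq\partial D$ be disjoint, and give color 3 to all other wires. Comparing $(S_1,S_2)=(S\cup S',\emptyset)$ with $(S,S')$ gives

$$
|F_1(S\cup S')-F_1(S)-F_2(S')|\le2J .
$$

The case $S=\emptyset$ gives $|F_1(S')-F_2(S')|\le2J$. Thus $F_1$ satisfies the hypothesis of Lemma 2 on $\partial D$ with $\epsilon=4J$. We obtain $\nu_D$ such that

$$
|F_1(S)-\nu_D(S)|\le180J\qquad\text{for all }S\subseteq\partial D. \tag{8}
$$

Set $\nu_D=0$ on wires that are not live. The function $F_1$ does not depend on $D$. Applying (8) to the sets where $\nu_D-\nu_{D'}$ is positive and negative therefore gives

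$$
\sum_{e\in\partial D\cap\partial D'}|\nu_D(e)-\nu_{D'}(e)|\le720J. \tag{9}
$$

**Step 2: a symmetric reference measure.** We define $\nu$ on all wires, with $\nu=0$ on wires that are not live.

For a live wire $e$ whose tail is in a layer $\ge t$, let $\nu(e)$ be the expected sum of $y_i$ over the unit that $\omega$ routes along $e$. Here $y_i$ is taken in the complete experiment, and an absent unit counts as zero. If $D\supseteq\mathcal H_t$, then $F_1(S)=\nu(S)$ for all $S\subseteq\partial D$. For these $D$ we choose $\nu_D=\nu$.

Now let $1\le s<t$ and $D=\mathcal H_s$. Change the routing at a gate of layer $s$ and exchange the colors of its two outgoing wires. This leaves the network, the loads and the wards unchanged. Hence $F_1$ is invariant under exchanging the two outgoing wires of any gate in layer $s$. Averaging $\nu_D$ over the group generated by these exchanges preserves (8). We use this average as both $\nu_D$ and $\nu$ on $\partial\mathcal H_s$.

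In every layer, $\nu$ now gives equal values to the two wires leaving a gate $g$. Let $V(g)$ be their sum. The amount created at $g$ is

$$
\delta(g)=V(g)-\tfrac12V\big(g-(1,0)\big)-\tfrac12V\big(g-(0,1)\big).
$$

It vanishes unless $g$ is live and $s(g)\le t$. On layer $t$ we have $V=\langle y\rangle$. Since $\phi(g)$ is the average of $\phi(g+(1,0))$ and $\phi(g+(0,1))$, the sum over layers telescopes to

$$
\mathcal F_\theta[y]=\sum_g\phi(g)\,\delta(g). \tag{10}
$$

**Step 3: staircases.** For $o\in\mathbb Z^2$ let $Q_r(o)=o+\{0,\dots,r-1\}^2$. The *$r$-staircase* $D_r(o)$ is the smallest down-set containing the row of squares $Q_r(o+j(r,-r))$, $j\in\mathbb Z$. Its boundary consists of the live wires that leave these squares. Moreover,

$$
\mathcal H_{s(o)+r-1}\subseteq D_r(o)\subseteq\mathcal H_{s(o)+2r-2},
$$

and there are $r$ staircases for each value of $s(o)$.

The wires leaving a square form two *$r$-sides*, each made of $r$ consecutive parallel wires. An $r$-side $\Gamma$ leaves exactly one square, so it determines a staircase $D(\Gamma)$. Put

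$$
\Delta_r=\sum_{r\text{-sides }\Gamma}\ \sum_{e\in\Gamma}\big|\nu_{D(\Gamma)}(e)-\nu(e)\big| .
$$

The 1-staircases are the sets $\mathcal H_s$, so $\Delta_1=0$.

Let $2r\le t$, and cut each side of $D_{2r}(o)$ in half. Each half is an $r$-side whose staircase is $D_r(o+(r,0))$ or $D_r(o+(r,r))$. By (9), replacing $\nu_{D_{2r}(o)}$ on all these halves by the measures of their own staircases changes it by at most $1440J$ in total absolute value.

There is no change if $s(o)>t-2r$, because all three staircases then contain $\mathcal H_t$. There is none if $s(o)<3-4r$, because the sides then have no live wire. This leaves at most $4rt$ staircases. Each $r$-side is a half of exactly two $2r$-sides. Hence $\Delta_{2r}\le2\Delta_r+CJrt$, and so

$$
\Delta_m\le CJmt\ln(2m). \tag{11}
$$

**Step 4: conservation over large squares.** Let $D=D_m(o)$. Removing its row of squares leaves the staircase $D^-=D_m(o-(m,0))$. Let $\mathcal Q$ be a union of squares from the row. Write $\operatorname{in}\mathcal Q$ and $\operatorname{out}\mathcal Q$ for the live wires entering and leaving it.

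The set $D^-\cup\mathcal Q$ is a down-set. Its boundary is obtained from $\partial D^-$ by replacing $\operatorname{in}\mathcal Q$ with $\operatorname{out}\mathcal Q$. For each of these two down-sets, give color 2 to $\partial D^-\setminus\operatorname{in}\mathcal Q$, color 1 to the rest of the boundary, and color 3 to the entry wires. Then (7) gives

$$
|F_1(\operatorname{out}\mathcal Q)-F_1(\operatorname{in}\mathcal Q)|\le2J .
$$

By (8), $|\nu_D(\operatorname{out}\mathcal Q)-\nu_{D^-}(\operatorname{in}\mathcal Q)|\le362J$. Choosing $\mathcal Q$ according to sign, we get

$$
\sum_{Q\text{ in the row}}\big|\nu_D(\operatorname{out}Q)-\nu_{D^-}(\operatorname{in}Q)\big|\le724J .
$$

For each square, $\delta(Q)=\nu(\operatorname{out}Q)-\nu(\operatorname{in}Q)$. This vanishes unless $Q$ meets layers $1,\dots,t$, which happens in at most $3mt$ rows. Each $m$-side leaves one square and enters one square. Therefore (11) gives

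$$
\sum_{o\in\mathbb Z^2}|\delta(Q_m(o))|\le724J\cdot3mt+2\Delta_m\le CJmt\ln(2m). \tag{12}
$$

**Step 5: conclusion.** Since $\phi$ is an exponential in $g$,

$$
\sum_o\phi(o)\,\delta(Q_m(o))=\Big|\sum_{j=0}^{m-1}e^{\mathrm i\theta j}\cos^j\theta\Big|^2\ \sum_g\phi(g)\delta(g).
$$

For $|\theta|\le1/m$ and $j<m$, both $\cos(\theta j)$ and $\cos^j\theta$ are at least $1/2$. The squared factor is thus at least $m^2/16$. On the left, only corners with $s(o)\le t$ contribute, and these have $|\phi(o)|\le1$. The lemma follows from (10) and (12). ∎

We also need the transform of the loads. Let $\Delta\ell_i$ be the difference between the loads under the two patterns. Let $\zeta(e)$ be the contribution of the innovations on wire $e$ to this difference. In the complete experiment, the position of a unit performs a simple random walk. Hence

$$
\mathcal F_\theta[\Delta\ell]=\sum_e\zeta(e)\,\phi(\text{head of }e). \tag{13}
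$$

#### 3) Proof of Theorem 2

We may assume $R<\infty$. The optimum $\mathbf x^*$ is a Lipschitz function of the total load, so all outputs are square-integrable.

**Linearization.** On a given network, define

$$
w_i(j,\tau)=\sigma^{-2}\,\mathbb E[x_i\,\eta_j(\tau)],\qquad \tilde x_i=\sum_{j,\tau}w_i(j,\tau)\,\eta_j(\tau).
$$

The coefficients depend only on the part of the network recorded in the view of node $i$. They vanish for innovations that have not reached $i$. So $\tilde{\mathbf x}$ is a deterministic algorithm, and it is defined for arbitrary real innovations.

Bessel's inequality applied to $Z(k)$ gives

$$
\sum_{j,\tau}\Big(\sum_iw_i(j,\tau)-\gamma^{k-\tau}\Big)^2\le\frac{I^2}{\sigma^2}.
$$

Thus, on every network, an innovation array $\mathbf h$ changes the imbalance of $\tilde{\mathbf x}$ by at most $I\|\mathbf h\|/\sigma$.

**Test patterns.** Take the background and the second pattern to be zero. For a function $\chi$ on the sources, define the first pattern as follows. At each step $\tau$ of the block of a source $g$, both passengers at $g$ receive the innovation $\chi(g)\gamma^{\tau-k}/B$. This raises each of their loads at step $k$ by $\chi(g)$.

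We have $\gamma^{tB}\ge1-tB(1-\gamma)\ge1/2$. So the resulting array satisfies $\|\mathbf h\|^2\le8\|\chi\|^2/B$ in every experiment. Put $\rho=I/(\sigma\sqrt{nBT})$. For real $\chi$ with $|\chi|\le1$, Lemma 5 applies to $\tilde{\mathbf x}$ with

$$
J=\frac I\sigma\sqrt{8Nt/B}\le4\rho NT .
$$

Let $m$ be the least power of two with $m\ge\max\{\sqrt t,\ 16C_0\rho T\ln T\}$. The hypothesis says that $\rho\ln T\le c$. For small $c$ and large $T_0$, it follows that $m\le t/4$.

Consider the frequencies $\theta=\pi q/N$ for integers $1\le q\le N/(\pi m)$. There are at least $N/(2\pi m)$ of them. Put $\chi_\theta(g)=e^{-\mathrm i\theta p(g)}$. These functions are mutually orthogonal, have squared norm $Nt$, and sum to zero over the sources of each layer.

Since $t\theta^2\le1$, equation (13) gives, for the pattern of $\chi_\theta$,

$$
\mathcal F_\theta[\Delta\ell]=2\sum_{g\text{ source}}(\cos\theta)^{t-s(g)}\ge Nt .
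$$

Apply Lemma 5 to the real and imaginary parts of $\chi_\theta$. By linearity and the choice of $m$, we get $|\mathcal F_\theta[\tilde x-\Delta\ell]|\le Nt/2$. Therefore

$$
|\mathcal F_\theta[\tilde x]|\ge Nt/2. \tag{14}
$$

**From the test patterns to the error.** In the complete experiment with routing $\omega$, let $W^\omega$ be the matrix with entries $\sigma^{-2}\,\mathbb E[(x_i-x_i^*)\eta_j(\tau)]$. Its rows are indexed by $i$ and its columns by $(j,\tau)$. Bessel's inequality gives $\|W^\omega\|_F^2\le nR^2/\sigma^2$.

Let $M^\omega$ be the composition of three linear maps:

- the map from $\chi$ to its innovation array, whose squared operator norm is at most $8/B$;
- the map $W^\omega$;
- summation over the four nodes at each live gate of layer $t$, whose squared operator norm is at most $4$.

By convexity, $M=\mathbb E_\omega M^\omega$ satisfies

$$
\|M\|_F^2\le\frac{32\,nR^2}{\sigma^2B}. \tag{15}
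$$

The optimum depends only on the total load, and the innovations are identically distributed. So $\mathbb E[x_i^*\eta_j(\tau)]$ does not depend on $j$. Since $\chi_\theta$ sums to zero in each layer, $\mathbf x^*$ contributes nothing to $M\chi_\theta$. That is, $M\chi_\theta=\langle\tilde x\rangle$ for the pattern of $\chi_\theta$.

Layer $t$ has at most $2N$ live gates. By (14) and Cauchy–Schwarz, $\|M\chi_\theta\|^2\ge Nt^2/8$. Orthogonality then gives

$$
\|M\|_F^2\ge\sum_\theta\frac{\|M\chi_\theta\|^2}{Nt}\ge\frac{Nt}{16\pi m}.
$$

Combined with (15), this yields $R^2\ge c\sigma^2Bt/m$. By the choice of $m$, this is (6). ∎

#### 4) Proof of Theorem 3

Let $m$ be the least power of two with $m\ge\sqrt t$, and let $\theta=1/m$. Let $\mathcal P$ be the set of live gates whose two outgoing wires both end at sources. It has $N-1$ consecutive gates in each of the layers $1,\dots,t-1$. Put $\epsilon_g=1$ if $\cos(\theta p(g))\ge0$, and $\epsilon_g=-1$ otherwise.

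**Two reactive networks.** Both follow the complete experiment and differ only in how $\omega$ is chosen. The routing at a gate $g$ of layer $s$ first affects the graph at step $k_{s+1}$.

For $g\in\mathcal P$, compute $\sum_{\tau=k_s+1}^{k_{s+1}}\gamma^{k-\tau}\eta_i(\tau)$ for each of its two passengers $i$. Let $G_g\ge0$ be the gap between the two values. Rule $+$ sends the unit with the larger value to the right if $\epsilon_g=1$, and to the left otherwise. Rule $-$ does the opposite. Fair coins settle ties and route all other gates. Both rules define reactive networks.

The two innovation vectors at a gate are exchangeable and independent of the past. So the routing is uniform, and independent of the vectors that end up on the left and right wires.

We can therefore realize both processes from three independent objects: a uniform $\omega$, a background $\eta^0$ of independent innovations, and a random pattern $\xi^+$. Rule $+$ uses $\xi^+$. Rule $-$ uses the pattern $\xi^-$ obtained by exchanging the vectors on the two outgoing wires of each $g\in\mathcal P$. In the complete experiment, the two patterns give the same total load, and hence the same $\mathbf x^*$.

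**The loads separate.** We have $\phi(g+(1,0))-\phi(g+(0,1))=2\mathrm i\tan\theta\,\phi(g)$. So (13) gives

$$
\operatorname{Im}\mathcal F_\theta[\Delta\ell]=2\tan\theta\sum_{g\in\mathcal P}G_g\,|\cos(\theta p(g))|\,(\cos\theta)^{t-s(g)}\ \ge\ \theta\sum_{g\in\mathcal P}G_g\cos^2(\theta p(g)).
$$

Summing a geometric series shows that the squared cosines in one layer add up to at least $(N-1-m)/2\ge N/4$. Khintchine's inequality gives $\mathbb EG_g\ge c\sigma\sqrt B$. Hence

$$
\mathbb E\operatorname{Im}\mathcal F_\theta[\Delta\ell]\ge c\,\sigma\sqrt B\,Nt/m. \tag{16}
$$

**The allocations must follow.** Let $J_0$ be the assumed bound on $|Z(k)|$. Up to step $k$, the experiments define finitely many networks. There are also finitely many innovation sequences, each of positive probability. So for almost every value of the algorithm's random bits, $|Z(k)|\le J_0$ holds for all of them.

Condition on those bits, on $\eta^0$ and on $\xi^+$. Lemma 5 then applies with $J=2J_0$. If the constant in the hypothesis is small enough, its bound is at most half the right side of (16). Let $\mathbf x^\pm$ be the outputs under the two patterns. Taking expectations, we obtain

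$$
c\,\sigma\sqrt B\,\frac{Nt}m\le\big|\mathbb E\,\mathcal F_\theta[x^+-x^-]\big|\le\mathbb E\sum_i|x_i^+-x_i^*|+\mathbb E\sum_i|x_i^--x_i^*| .
$$

Finally, $N\ge n/64$ and $t/m\ge c\sqrt T$. By Cauchy–Schwarz, one of the two reactive networks has $\frac1n\mathbb E\|\mathbf x-\mathbf x^*\|^2\ge c\sigma^2BT$. ∎
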